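# On the size dependence of the largest Lyapunov exponent in long-range systems: Rigorous bounds and resonant pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest Lyapunov exponent (LLE) of the $\alpha$-XY model of $N$ rotators in dimension $d$, in canonical equilibrium at any temperature above the critical one. For $0\le\alpha<d$ we prove that the infinite-time LLE of the Hamiltonian dynamics is at most $N^{-\kappa+o(1)}$, where $\kappa=\min\{1/3,(1-\alpha/d)/2\}$, outside a set of superpolynomially small probability. The bound holds uniformly when a weak phase noise is added. For noise strengths that vanish as suitable powers of $N$ we also prove lower bounds on the mean LLE. They show that the exponent in this uniform bound is optimal for $\alpha/d\le1/3$ and for $1/2<\alpha/d<1$. In the second range, resonant pairs of neighbors make the noisy system more chaotic, by a power of $N$, than the random matrix and geometric scaling law allows. No lower bound is proved at zero noise.

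## I. Introduction

A large system with long-range forces can become less chaotic as it grows. The standard model for this effect is the $\alpha$-XY ferromagnet [1]. It has $N=L^d$ rotators on a periodic lattice, with Hamiltonian

$$H=\tfrac12|p|^2+V,\qquad V=\tfrac12\sum_{j,l}J_{jl}\,(1-\cos\theta_{jl}). \tag{1}$$

Here $\theta_{jl}=\theta_j-\theta_l$, $J_{jj}=0$, and $J_{jl}=r_{jl}^{-\alpha}/\widetilde N$ for $j\neq l$, where $r_{jl}$ is the Euclidean distance on the torus. The constant $\widetilde N$ makes each row of $J$ sum to one. We write

$$a=\alpha/d\in[0,1),\qquad \epsilon=1/\widetilde N\asymp N^{a-1}.$$

The disordered phase corresponds to inverse temperatures $\beta<2$, that is, to specific energies above $3/4$.

Simulations in this phase show that the LLE decays as a power of $N$, with exponent $1/3$ in the mean-field case $\alpha=0$ [1–3]. The geometric method [4] and the random matrix model of Anteneodo and Vallejos [5] both predict the exponent

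$$\kappa_{\rm RM}=\min\{1/3,\;2(1-a)/3\}.$$

These derivations, and later treatments [6,7], rest on statistical assumptions about the tangent dynamics. Ref. [5] leaves open whether the actual dynamics satisfies them, and whether the discrepancies with simulations point to a different law. To our knowledge, even the vanishing of the infinite-time LLE has not been proved, for any $\alpha$.

Our purpose is to work with the equations of motion themselves. We prove that the LLE vanishes at least as fast as $N^{-\kappa+o(1)}$, with

$$\kappa=\min\{1/3,\;(1-a)/2\}. \tag{2}$$

For $a\le1/3$ and for $a>1/2$, we show that this rate is reached when a suitable vanishing phase noise is added. The second branch of (2) comes from neighbors with nearly equal momenta, whose coupling does not oscillate rapidly.

Several ingredients have precedents. Resonant spots, and the associated square-root rate, appear in heuristic studies of short-range lattices [8]. The single-oscillator picture of the mean-field model appears in [7]. Expansions in centered functions of few particles are used in [9], and approximate Liouville flows are built from them, for bounded times, in [10]. Noise is used to turn finite-time expansion into a Lyapunov exponent in [11].

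## II. The largest Lyapunov exponent

Let $F=-\nabla V$. We treat the Hamiltonian flow as the case $\nu=0$ of

$$d\theta=(p+\nu\beta F)\,dt+\sqrt{2\nu}\,dW,\qquad dp=F\,dt, \tag{3}$$

where $W$ is a standard Brownian motion in $\mathbb R^N$. The generator is

$$\mathcal L=p\cdot\nabla_\theta+F\cdot\nabla_p+\nu\mathcal S,\qquad \mathcal S=\Delta_\theta+\beta F\cdot\nabla_\theta .$$

The Gibbs measure $\mu\propto e^{-\beta H}$ is invariant, and $z=(\theta,p)$ always starts from $\mu$.

Let $\mathbf e_j$ be the coordinate vectors and $\mathbf e_{jl}=\mathbf e_j-\mathbf e_l$. The tangent equations are

$$\dot x=y-\nu\beta Kx,\qquad \dot y=-Kx,\qquad K=\sum_{j<l}J_{jl}\cos\theta_{jl}\;\mathbf e_{jl}\mathbf e_{jl}^{\,t}. \tag{4}$$

Let $M_{t',t}$ be their propagator from $t'$ to $t$. By the subadditive ergodic theorem, the limit

$$\lambda_{max}=\lim_{t\to\infty}t^{-1}\ln\|M_{0,t}\|$$

exists almost surely and in mean.

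Fix $0<\beta<2$ and put $\gamma(\eta)=e^{-\eta^2/2\beta}$. Since $\int_0^\infty\eta\gamma\,d\eta=\beta$, we can fix $\nu_0\in(0,1/(2\beta)]$ such that

$$\rho:=\tfrac12\int_0^\infty(\eta+\nu_0\beta)\gamma(\eta)\,d\eta<1 . \tag{5}$$

As $\|K\|\le2$, we have $\|M_{t',t}^{\pm1}\|\le e^{4(t-t')}$ for $\nu\le\nu_0$.

**Theorem 1.** *Let $0\le a<1$, $0<\beta<2$ and $\delta,D>0$. For all large $N$, uniformly in $0\le\nu\le\nu_0$,*

$$\mathbb P\big(\lambda_{max}>N^{-\kappa+\delta}\big)\le N^{-D}.$$

**Theorem 2.** *Let $0<\beta<2$ and $\nu=N^{-b}$. In each of the following cases there is $c>0$ such that the stated bound holds for all large $N$.*

*(i) If $0\le a<1/2$ and $0<b<\min\{1/6,1-2a\}$, then $\mathbb E\lambda_{max}\ge cN^{-1/3}$.*

*(ii) If $1/2<a<1$ and $0<b<(1-a)/2$, then $\mathbb E\lambda_{max}\ge cN^{-\kappa_{\rm RM}+b/3}$.*

In particular, $\mathbb E\lambda_{max}=N^{-1/3+o(1)}$ when $a\le1/3$ and $0<b<1/6$. Letting $b\uparrow(1-a)/2$ in (ii), we also obtain

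$$\sup_{0\le\nu\le\nu_0}\mathbb E\lambda_{max}=N^{-\kappa+o(1)}\qquad\text{for } a\in[0,\tfrac13]\cup(\tfrac12,1). \tag{6}$$

Below, $N$ is large and $C,c$ denote positive constants independent of $N$. We write $s_r$ for the $\ell^r$ norm of a row of $J$, and $s=s_2$. Thus $s\asymp N^{-1/2}$ for $a<1/2$, and $s\asymp\epsilon$ for $a>1/2$.

Under $\mu$ the momenta are independent Gaussians with characteristic function $\gamma$, independent of the angles. For the angles we use the following form of the local Ward inequality [12]. Put $G=\sum_{n\ge1}(\beta J/2)^n$. Its rows have $\ell^r$ norm at most $Cs_r$.

**Lemma 1.** *Regard $k\in\mathbb Z^N$ as a collection of positive and negative unit charges. Then*

$$0\le \mathbb E e^{ik\cdot\theta}\le\sum_\pi\prod_{(j,l)\in\pi}G_{jl},$$

*where $\pi$ runs over the perfect matchings of positive with negative charges. Moreover, for $v\in\mathbb C^N$,*

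$$\Big\|\sum_l v_le^{i\theta_l}\Big\|_{L^4}\le C|v|,\qquad \Big\|\sum_{l,m}v_lJ_{lm}e^{i(2\theta_l-\theta_m)}\Big\|_{L^2}\le Cs|v|. \tag{7}$$

*Proof.* The coefficients $\hat\mu(k)=\mathbb Ee^{ik\cdot\theta}$ are nonnegative, as one sees by expanding $e^{-\beta V}$. They vanish unless $\sum k_j=0$. Integration by parts gives

$$k_j\hat\mu(k)=\tfrac\beta2\sum_lJ_{jl}\,[\hat\mu(k-\mathbf e_{jl})-\hat\mu(k+\mathbf e_{jl})].$$

If $k_j\ge1$, it follows that $\hat\mu(k)\le\frac\beta2\sum_lJ_{jl}\hat\mu(k-\mathbf e_{jl})$. Iterate this, moving the same charge until it meets a negative one. Since $\beta<2$, we get

$$\hat\mu(k)\le\sum_{l:\,k_l<0}G_{jl}\,\hat\mu(k-\mathbf e_{jl}).$$

Induction proves the first claim.

By Wick's formula, the mean of any monomial in the $e^{\pm i\theta_j}$ is therefore at most the corresponding moment of a circular complex Gaussian vector with covariance $1+G$. It suffices to check (7) for that vector, with coefficients $|v_l|$. The first bound follows from $\|1+G\|\le C$. In the second, the third Wiener chaos has norm at most $Cs|v|$. The first chaos has coefficients $2|v_l|\sum_mJ_{lm}G_{lm}\le Cs^2|v_l|$. ∎

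In particular, $F_j$ and $K_{jj}$ have $L^4$ norm at most $Cs$.

## III. Approximate observable approach

This section proves Theorem 1. We approximate time-evolved observables, to any power of $1/N$, by functions whose derivatives are bounded by a fixed power of $N$. We then show that such approximations exclude fast separation of orbits.

Fix $0<\delta<\kappa$ and $T=\lfloor N^{\kappa-\delta}\rfloor$. Put $q=2$ if $a\le1/2$, and $q=1/a$ otherwise. Let $q'$ be the conjugate exponent. Summing the power law gives

$$\epsilon\le s_{q'}\le s_q,\qquad T^{3/2}s_q\le N^{-\delta},\qquad T^2\epsilon\le N^{-\delta},\qquad Z:=1+N^{1/q'}s_{q'}\le C\ln N. \tag{8}$$

The two middle inequalities correspond to the two branches of (2).

### A. Kernels

For $k\in\mathbb Z$ and $\eta\in\mathbb R$, define the centered wave

$$w_{k,\eta}(\theta,p)=e^{ik\theta}\big(e^{i\eta p}-1_{k=0}\,\gamma(\eta)\big).$$

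A kernel $g$ with $n$ *slots* is a function of $n$ triples $(j_m,k_m,\eta_m)$, where $j_m$ is a site. It may also depend on a time $u\in[0,T]$. It defines the observable

$$I(g)=\sum_{j_1,\dots,j_n\ {\rm distinct}}\ \sum_{k_1,\dots,k_n}\int g\,\prod_{m=1}^n w_{k_m,\eta_m}(z_{j_m})\,d\eta .$$

We call $g$ *regular* if it is bounded and supported in $|k_m|\le C$, $|\eta_m|\le CT$. We call it *sharp* if, for one slot $m$, it is supported on $k_m=\pm1$ and equals the Dirac mass $\delta_0(\eta_m)$ times a regular function of the remaining variables.

In both cases, let $\Gamma_g(j_1,\dots,j_n)$ be the essential supremum of $|g|$ over all other variables, omitting the Dirac mass. The *size* of $g$ is

$$[g]=T^{n/2}\,\|\Gamma_g\|_{\ell^q}.$$

Constants may depend on $n$ and on the constants in the support conditions.

**Lemma 2.** *For regular or sharp $g$, we have $\|I(g)\|_{L^2(\mu)}\le CZ^n[g]$.*

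*Proof.* Expand $\mathbb E|I(g)|^2$. Fix the integers $k_m$ in both copies, and fix which slots of the first copy share a site with which slots of the second. There are boundedly many choices.

Average over the momenta. A shared site gives at most $\gamma(\eta-\eta')+\gamma(\eta)\gamma(\eta')$, whose integral over the support is at most $CT$. An unshared site gives $1_{k\ne0}\gamma(\eta)$, whose integral is at most $C$. Both bounds persist if a variable carries a Dirac mass. The total is at most $CT^n$, and every unshared site must carry a nonzero charge.

By Lemma 1, the angular average is at most a bounded sum of products $\prod G_{jl}$, over graphs in which no unshared site is isolated. Since $G_{jl}\le1$, we may replace each graph by a spanning forest. For a tree with $e\ge1$ edges, the $\ell^{q'}$ norm of this product in all its vertices is at most $N^{1/q'}(Cs_{q'})^e\le CZ$. There are at most $n$ such trees.

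Apply Hölder's inequality in the unshared sites, and then Cauchy–Schwarz in the shared ones. As $q\le2$, the result is at most $CT^nZ^n\|\Gamma_g\|_{\ell^q}^2$. ∎

### B. Evolution of kernels

Fix $t_0\le T$. Put $\phi(t)=\sqrt{2\nu}\,(W(t)-W(t_0))$ and $\tilde z=(\theta-\phi,p)$. Then $\tilde z$ solves an ordinary differential equation. At time $t=t_0-u$, its vector field is

$$\mathcal L_u=p\cdot\nabla_\theta+\sum_{j\ne l}\sum_{\sigma=\pm1}J^\sigma_{jl}(u)\;e^{i\sigma\theta_l}\,\mathcal D^\sigma_j,$$

where

$$\mathcal D^\sigma=-ie^{-i\sigma\theta}(\partial_p+\nu\beta\partial_\theta),\qquad J_{jl}^\sigma=\tfrac\sigma2J_{jl}e^{i\sigma(\phi_l-\phi_j)}.$$

With $\bar\eta=\eta+\nu\beta k$, the one-site rules are

$$p\,\partial_\theta w_{k,\eta}=k\,\partial_\eta w_{k,\eta},\qquad e^{i\sigma\theta}=w_{\sigma,0},$$

$$\mathcal D^\sigma w_{k,\eta}=\bar\eta\,w_{k-\sigma,\eta}+1_{k=\sigma}\,\bar\eta\gamma(\eta), \tag{D}$$

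$$e^{i\sigma\theta}w_{k,\eta}=w_{k+\sigma,\eta}+1_{k=-\sigma}\gamma(\eta)-1_{k=0}\gamma(\eta)\,w_{\sigma,0}. \tag{E}$$

Call the terms on the right D1, D2 and E1, E2, E3.

When $l$ is not the site of a slot, D2 moves a slot from $j$ to $l$. This is the collective response of the medium, and it is not small. On one slot it is the operator

$$(\mathcal Hg)(l,\sigma,\eta)=\delta_0(\eta)\sum_jJ^\sigma_{jl}\int\bar\eta'\gamma(\eta')\,g(j,\sigma,\eta')\,d\eta',\qquad\sigma=\pm1,$$

with $\mathcal Hg=0$ for other values of $k$. We include it in the linear equation

$$\partial_ug+\sum_mk_m\partial_{\eta_m}g=\sum_m\mathcal H_mg+S, \tag{9}$$

which we pose on all tuples of sites, distinct or not.

**Lemma 3.** *If $g(0)$ is regular and $S$ is regular or sharp, the solution of (9) is regular. It satisfies $[g]\le C[g(0)]+CT[S]$ for regular $S$, and $[g]\le C[g(0)]+C[S]$ for sharp $S$.*

*Proof.* First take one slot with $k=1$ and $S=\delta_0(\eta)h$. Along characteristics,

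$$g(u,l,\eta)=g(0,l,\eta-u)+1_{0<\eta<u}\,B(u-\eta,l),$$

where $B$ solves the Volterra equation

$$B(u,l)=h(u,l)+\sum_jJ^+_{jl}(u)\int\bar\eta\gamma(\eta)g(u,j,\eta)\,d\eta .$$

By (5), $\Gamma_B\le\Gamma_h+CJ\Gamma_{g(0)}+\rho J\Gamma_B$. Hence, site by site,

$$\Gamma_g\le C(1-\rho J)^{-1}\big(\Gamma_{g(0)}+\Gamma_h\big). \tag{10}$$

The case $k=-1$ is symmetric, and other values of $k$ are only transported. The matrix $(1-\rho J)^{-1}$ has nonnegative entries and is bounded on $\ell^q$.

For $n$ slots, the propagator is the tensor product of the one-slot propagators. Duhamel's formula then handles initial data and regular sources.

For a source that is sharp in slot $m$, fix the final time and first apply the propagators of the other slots inside Duhamel's integral. Their effect is bounded by (10), uniformly in the integration time. What remains is the one-slot problem with a source $\delta_0(\eta_m)h$, and (10) applies once more. ∎

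The rules above give

$$\mathcal L_uI(g)=I\Big(\sum_m(\mathcal H_m-k_m\partial_{\eta_m})g\Big)+I(\mathcal Bg).$$

For regular $g$, the remainder $\mathcal Bg$ is a bounded sum of kernels of the eight kinds listed below. The fourth column bounds the factor by which $\|\Gamma\|_{\ell^q}$ changes. The last column bounds the factor by which the size changes after solving (9) with that source and zero initial data. Constants are omitted.

| Term | Change in $n$ | Type | Factor in $\ell^q$ | Factor in size |
|---|---|---|---|---|
| D1, $l$ not in a slot | $+1$ | sharp | $Ts_q$ | $T^{3/2}s_q$ |
| exclusion | $0$ | sharp | $s_q$ | $s_q$ |
| D1 E1 | $0$ | regular | $T\epsilon$ | $T^2\epsilon$ |
| D1 E2 | $-1$ | regular | $Ts_{q'}$ | $T^{3/2}s_{q'}$ |
| D1 E3 | $0$ | sharp | $T\epsilon$ | $T\epsilon$ |
| D2 E1 | $-1$ | regular | $s_{q'}$ | $T^{1/2}s_{q'}$ |
| D2 E2 | $-2$ | regular | $Z$ | $Z$ |
| D2 E3 | $-1$ | sharp | $s_{q'}$ | $T^{-1/2}s_{q'}$ |

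To verify the table, note that D1 costs $|\bar\eta|\le CT$, while each integral against $\gamma$ or $\bar\eta\gamma$ costs $C$. The coupling $J_{jl}$ costs $s_q$ when $l$ is a new site, and $\epsilon$ when both sites are kept. By Hölder's inequality, it costs $s_{q'}$ when one site is summed out, and $Z$ when both are.

The exclusion term corrects for the fact that $\mathcal H_m$ in (9) also acts on tuples with repeated sites. On distinct output tuples, it subtracts the terms in which the input site $j_m$ equals another site $j_{m'}$. Restricting $g$ to $j_m=j_{m'}$ does not increase the $\ell^q$ norm, and the new site costs $s_q$.

Put $\zeta(p)=N\int_0^{1/N}e^{i\eta p}d\eta$. Let $\mathcal F$ be the set of the $2N$ observables $\zeta(p_j)$ and $e^{i\theta_j}\zeta(p_j)$.

**Lemma 4.** *Let $D>0$. For $f\in\mathcal F$ and $t_0\le T$ there is a smooth function $\psi(z)$, depending also on the noise, such that*

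$$\|f(z(t_0))-\psi(z(0))\|_{L^2}\le N^{-D},\qquad \|\partial\psi(z(0))\|_{L^2}\le N^2$$

*for every first-order partial derivative $\partial$.*

*Proof.* Up to an additive constant, $f=I(g_0)$, where $g_0$ is a regular one-slot kernel of size $NT^{1/2}$. Let $g^{(0)}$ solve (9) with datum $g_0$ and no source. Let $g^{(n+1)}$ solve it with zero datum and source $\mathcal Bg^{(n)}$.

Each $g^{(n)}$ is a bounded sum of kernels, each obtained by $n$ steps from the table. By (8), every step except D2 E2 gains a factor $CN^{-\delta}$. A step D2 E2 removes two slots, and no step adds more than one. So for $n\ge2$, at least half of the steps gain. The kernels in $g^{(n)}$ and in $\mathcal Bg^{(n-1)}$ therefore have size at most

$$C(\ln N)^nN^{-\delta n/2}\,NT^{1/2}.$$

Set $\psi_u=\sum_{n\le n_0}I(g^{(n)}(u))$. Then

$$\frac d{dt}\,\psi_{t_0-t}(\tilde z(t))=I\big(\mathcal Bg^{(n_0)}(t_0-t)\big)(\tilde z(t)).$$

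The kernel on the right, and $\phi(t)$, depend only on noise increments after time $t$. They are independent of $z(t)$, whose law is $\mu$. The shift by $\phi(t)$ only multiplies the kernel by a phase.

Lemma 2 now shows that the integral of the right side over $[0,t_0]$ has $L^2$ norm at most $N^{-D}$, if $n_0$ is a large enough constant. Take $\psi(z)=\psi_{t_0}(\theta-\phi(0),p)$, with the additive constant restored.

Finally, $\partial_\theta w_{k,\eta}=ikw_{k,\eta}$ and $\partial_pw_{k,\eta}=i\eta\,(w_{k,\eta}+1_{k=0}\gamma(\eta))$. A derivative thus multiplies sizes by at most $CT$. Lemma 2 gives $\|\partial\psi\|_{L^2}\le(\ln N)^CNT^{3/2}\le N^2$. ∎

### C. Proof of Theorem 1

Fix $A\ge8$ and put $r=N^{-3A}$. Let $\Phi_t$ be the flow for a given noise, and let $e$ be a coordinate vector of phase space. A translate of $\mu$ by at most $r$ along $e$ has a density of $L^2(\mu)$ norm at most $2$. Lemma 4, with $D=3A$, therefore gives

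$$\mathbb E\,\big|f(\Phi_t(z+re))-f(\Phi_tz)\big|\le3rN^2\qquad(f\in\mathcal F,\ t\le T). \tag{11}$$

Suppose $\|M_{0,T}\|\ge N^A$. Choose a shortest subinterval with integer endpoints on which the propagator has norm at least $N^A$. All propagators inside it have norm at most $CN^A$. By stationarity, at the cost of a factor $T^2$ in probability, we may take it to be a fixed interval $[0,t]$.

Some coordinate vector satisfies $|M_{0,t}e|\ge N^A/\sqrt{2N}$. Put $\Delta(t')=\Phi_{t'}(z+re)-\Phi_{t'}z$, lifting the angles to the real line. Since $J$ is symmetric and stochastic, the nonlinear remainder in the equation for $\Delta$ is at most $C|\Delta|^2$. Duhamel's formula and a continuity argument give $|\Delta(t')|\le CrN^A$ on $[0,t]$, and

$$|\Delta(t)-rM_{0,t}e|\le CTN^{3A}r^2=CTr .$$

Thus some rotator is displaced by at least $crN^{A-1}$.

All momenta at time $t$ are at most $\sqrt N$, except with probability $e^{-cN}$. In that range $|\zeta|\ge c$ and $|\zeta'|\ge c/N$. Hence some $f\in\mathcal F$ changes by at least $crN^{A-2}$. Apply Markov's inequality to (11) and sum over the choices of $e$ and $f$:

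$$\mathbb P\big(\|M_{0,T}\|\ge N^A\big)\le CT^2N^{6-A}\le N^{7-A}. \tag{12}$$

Let $\mathcal I$ be the invariant $\sigma$-field of the time-$T$ shift. Submultiplicativity and Birkhoff's theorem give

$$\lambda_{max}\le \frac{A\ln N}{T}+4\,\mathbb P\big(\|M_{0,T}\|\ge N^A\mid\mathcal I\big).$$

By (12), the conditional probability exceeds $1/N$ with probability at most $N^{8-A}$. Since $A$ and $\delta$ are arbitrary, Theorem 1 follows. ∎

## IV. Resonant block approach

This section proves Theorem 2. We compare the tangent dynamics with two-dimensional blocks driven by white noise. The error is small on a subspace whose codimension is less than the number of unstable blocks, and this yields growth over a finite time window. The noise then lets us join consecutive windows.

Let $\nu=N^{-b}$ and $\tau=1/\nu$. We redefine $T$, and introduce the scale $N_*$ of the number of unstable blocks:

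$$\text{(i)}\quad T=s^{-2/3},\ \ N_*=N;\qquad\qquad\text{(ii)}\quad T=(\nu/\epsilon^2)^{1/3},\ \ N_*=N\nu .$$

In both cases the claim is $\mathbb E\lambda_{max}\ge c/T$.

Write $X\prec Y$ if $X\le N^{-c}Y$ for some $c>0$ depending only on $\alpha,d,b$. The hypotheses give

$$NT^3s^2\asymp N_*,\qquad\tau\prec T,\qquad Ts^2\tau^3\prec1,\qquad Ts\prec1 . \tag{13}$$

In case (i) they also give $\tau^2\prec T$ and $\tau\epsilon^2\prec s^2$.

### A. Time integrals of the couplings

Put $p_{lj}=p_l-p_j$ and $\Lambda(p)=2\nu/(4\nu^2+p^2)$.

**Lemma 5.** *Fix a site $j$ and $v\in\mathbb R^N$ with $v_j=0$. Put $f=\sum_lv_le^{i\theta_{lj}}$. For $t\le T\ln^2N$,*

$$\mathbb E\Big|\int_0^tf\Big|^2\le C|v|^2\,T\ln^2N. \tag{14}$$

*In each of the following situations there is a Brownian motion $B$, independent of $z(0)$, such that for these times*

$$\mathbb E\Big|\int_0^t{\rm Re}f-B(\varrho t)\Big|^2\prec|v|^2T. \tag{15}$$

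*(a) $v=\mathbf e_l$ and $\varrho=\Lambda(p_{lj}(0))$.*

*(b) We are in case (i), $v_l=J_{jl}$, and $\varrho=s^2\varsigma(p_j(0))$. Here $\varsigma$ is a function with $0\le\varsigma\le C$, and $\varsigma\ge c$ on $[-1,1]$.*

*Proof.* **Corrector.** Put $R(p)=(2\nu-ip)^{-1}$ and $R_1=R'+i\nu\beta R$. For Maxwellian $p$, uniformly in $\omega$,

$$|\mathbb ER(p-\omega)|\le C,\qquad\mathbb E|R(p-\omega)|^2\le C\tau,\qquad \mathbb E\big(|R|^4+|R_1|^2\big)(p-\omega)\le C\tau^3 .$$

Also $\mathbb ER_1(p-\omega)=2i\chi(\omega)$, where

$$\chi(\omega)=\tfrac12\int_0^\infty(t+\nu\beta)\gamma(t)e^{-2\nu t-i\omega t}dt .$$

Thus $|\chi|\le\rho$ and $|\chi'|\le C$. Let $J'$ be $J$ with site $j$ removed, and define

$$\tilde v=(1-\chi(p_j)J')^{-1}v,\qquad g_l=\tilde v_lR(p_{lj})e^{i\theta_{lj}},\qquad g=\sum_{l\ne j}g_l .$$

Direct calculation gives $\mathcal Lg=-f+\mathcal R$, where

$$\begin{aligned}\mathcal R={}&\sum_lF_l\tilde v_l\,[R_1(p_{lj})-2i\chi]\,e^{i\theta_{lj}}+F_j(\partial_{p_j}-i\nu\beta)g\\&+\chi\sum_l\tilde v_lJ_{lj}-\chi\sum_{l,m}\tilde v_lJ_{lm}e^{i(2\theta_l-\theta_m-\theta_j)} .\end{aligned}$$

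We have $\mathbb E|\mathcal R|^2\le C|v|^2s^2\tau^3$. Indeed, given $\theta$ and $p_j$, the terms of the first sum are independent and centered. The second and fourth terms are bounded by (7), conditionally on $p$. The third is bounded by Cauchy–Schwarz.

In situation (a) we take $\tilde v=v$ instead. Then $\mathcal R=(F_l-F_j)R_1(p_{lj})e^{i\theta_{lj}}$ obeys the same bound.

Put $\Sigma=\sum_l|g_l|^2$. By (7),

$$\mathbb E(|g|^2+\Sigma)\le C|v|^2\tau,\qquad \mathbb E(|g|^4+\Sigma^2)\le C|v|^4\tau^3. \tag{16}$$

Itô's formula gives

$$\int_0^tf=\mathcal M_t+g(0)-g(t)+\int_0^t\mathcal R,\qquad \mathcal M_t=\sqrt{2\nu}\int_0^t\nabla_\theta g\cdot dW .$$

Since $|\nabla_\theta g|^2=|g|^2+\Sigma$, we have $\mathbb E|\mathcal M_t|^2\le C|v|^2t$. By (13), the other terms have mean square $\prec|v|^2T$. This proves (14). Taking $v_l=J_{jl}$ and imaginary parts, we get

$$\mathbb E|p_j(t)-p_j(0)|^2\le Cs^2T\ln^2N. \tag{17}$$

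**Quadratic variation.** Let $q_t$ be the quadratic variation of ${\rm Re}\,\mathcal M$. By the Dambis–Dubins–Schwarz theorem, ${\rm Re}\,\mathcal M_t=B(q_t)$, with $B$ a Brownian motion independent of $z(0)$. Both $q_t$ and $\varrho t$ are bounded stopping times in the time-changed filtration. Hence $\mathbb E|B(q_t)-B(\varrho t)|^2=\mathbb E|q_t-\varrho t|$, and it remains to show that this is $\prec|v|^2T$.

Define

$$h=\tfrac1{24}\Big({\rm Re}\sum_lg_l^2-4({\rm Re}\,g)^2-8({\rm Im}\,g)^2\Big).$$

Using $\partial_{\theta_l}g=ig_l$ and $\partial_{\theta_j}g=-ig$, one checks that $\Delta_\theta h=|\nabla_\theta{\rm Re}\,g|^2-\Sigma$. Therefore

$$q_t=2\nu\int_0^t\big(\Sigma+\mathcal Sh-\beta F\cdot\nabla_\theta h\big). \tag{18}$$

For the middle term we use the forward–backward martingale argument [13]. Add Itô's formulas for $h$ along the stationary process and along its time reversal. Since $\mathcal L+\mathcal L^*=2\nu\mathcal S$, this writes $2\nu\int_0^t\mathcal Sh$ as a sum of two martingale increments, each of variance $2\nu t\,\mathbb E|\nabla_\theta h|^2$. As $|\nabla_\theta h|\le C(|g|^2+\Sigma)$, (16) yields

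$$\Big\|\nu\int_0^t\mathcal Sh\Big\|_{L^2}\le C|v|^2\tau\sqrt t. \tag{19}$$

For the last term of (18),

$$|F\cdot\nabla_\theta h|\le C|F_j|(|g|^2+\Sigma)+C\sum_l|F_l||g_l|^2+C|g|\Big|\sum_lF_lg_l\Big| .$$

The first two terms have mean at most $Cs\tau|v|^2$. So does the third in situation (a). In situation (b), condition on $\theta$ and $p_j$. Then $\sum F_lg_l$ has mean at most $C|F||v|$ and variance at most $C\tau\sum|\tilde v_l|^2F_l^2$. Since $Ns^2\le C$, its $L^2$ norm is at most $C|v|$. In both situations,

$$\nu\,\mathbb E|F\cdot\nabla_\theta h|\le C(s+\sqrt\nu)|v|^2\prec|v|^2 .$$

**Situation (a).** Here $2\nu\Sigma=\Lambda(p_{lj})$ and $\dot q\le2\Lambda(p_{lj})$. Since $|(\ln\Lambda)'|\le\tau$ and $\mathbb E\Lambda^2\le C\tau$, (17) gives

$$\mathbb E|\Lambda(p_{lj}(t))-\varrho|\le C\tau^{3/2}s\sqrt T\ln N\prec1 .$$

Let $\Omega=\{|p_{lj}(0)|\le\omega_0\nu\}$, with $\omega_0=(T/\tau)^{1/2}$. On $\Omega$, Cauchy–Schwarz and (19) bound the contribution of the middle term of (18) by $C\sqrt{\omega_0\tau t}\prec T$. Off $\Omega$, both $q_t$ and $\varrho t$ contribute $\prec T$, because $\mathbb E[1_{\Omega^c}\varrho]\le C/\omega_0$.

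**Situation (b).** Now (19) is already $\prec s^2T$. Define $\varsigma$ by

$$s^2\varsigma(p_j)=\mathbb E[2\nu\Sigma\mid p_j]=|\tilde v|^2\,\mathbb E[\Lambda(p_{lj})\mid p_j].$$

The last factor is $\pi$ times the Maxwellian density smoothed by a Poisson kernel. Also $s/2\le|\tilde v|\le Cs$ and $|\partial_{p_j}\tilde v|\le Cs$. So $\varsigma$ has the stated bounds and is uniformly Lipschitz.

The conditional variance of $2\nu\Sigma$ is at most $C\tau\sum|\tilde v_l|^4\le C\tau\epsilon^2s^2\prec s^4$. Finally, (17) allows us to replace $p_j(t)$ by $p_j(0)$. ∎

### B. Block structure

Measure time in units of $T$, and put $Q(t)=T\int_0^{Tt}K$ for $t\le\ln^2N$.

**Lemma 6.** *There is a decomposition $Q=Q^0+Q^1+Q^2$ with the following properties.*

1. *$Q^0(t)$ is diagonal, with entries $\sigma_mB_m(t)$, in an orthonormal basis. The basis and the numbers $\sigma_m\in[0,C]$ depend only on $p(0)$. Given $z(0)$, each $B_m$ is a standard Brownian motion.*
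2. *There are $c_1,\sigma_*>0$ such that, with probability tending to one, at least $c_1N_*$ of the $\sigma_m$ exceed $\sigma_*$. For each $\sigma_0>0$, the mean number of $\sigma_m\ge\sigma_0$ is at most $C(\sigma_0)N_*$.*
3. *$\mathbb E\|Q^1(t)\|_{HS}^2\prec N_*$, where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.*
4. *$\dot Q^2(t)=\sum_m\gamma_m\,u_m(t)v_m(t)^t$, with $|u_m|,|v_m|\le1$ and constants $\gamma_m\ge0$ such that $\sum\gamma_m\prec N_*$.*

We will not need independence between different $B_m$.

*Proof in case (i).* Apply Lemma 5(b) to each $K_{jj}$. This gives $Q^0$, with $\sigma_j^2=\varsigma(p_j(0))$, and errors that may be placed in $Q^1$. Property 2 is the law of large numbers.

It remains to treat the matrix $(J_{jl}\cos\theta_{jl})$. Divide the lattice into $O(N^{1/10})$ boxes of side $O(L^{9/10})$. Let $\pi(l)$ be a representative of the box containing $l$, and put $J^{lo}_{jl}=J_{j\pi(l)}$. This matrix has rank $O(N^{1/10})$ and bounded Hilbert–Schmidt norm. Its trace norm is therefore $O(N^{1/20})$.

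Its contribution to $Q$ defines $Q^2$. Expanding the cosine and using a singular value decomposition gives property 4, with $\sum\gamma_m\le CT^2N^{1/20}\prec N$.

Next, $\|J-J^{lo}\|_{HS}^2\prec1$. Indeed, distances below $L^{19/20}$ contribute $O(N^{-(1-2a)/20})$, and at larger distances the relative error is $O(L^{-1/20})$. By (14), the off-diagonal entries of $J-J^{lo}$ contribute $\prec T^3\asymp N$ to the mean squared Hilbert–Schmidt norm. Its diagonal entries contribute at most $CT^4N^{1/10}s^2\ln^4N\prec N$.

*Proof in case (ii).* Take $Q^2=0$ and $r_0=N^{c_2}$, with $c_2>0$ small. Call a pair *near* if $r_{jl}\le r_0$. Call it *resonant* if it is near and $|p_{jl}(0)|\le r_0^{d+1}\nu$. Let $\mathcal E$ be the set of resonant pairs that share no site with another resonant pair.

The vectors $\mathbf e_{jl}/\sqrt2$ with $jl\in\mathcal E$ are orthonormal. On them we use the Brownian motions of Lemma 5(a), which gives

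$$\sigma_{jl}^2=4T^3J_{jl}^2\,\Lambda(p_{jl}(0))=\frac{8\,r_{jl}^{-2\alpha}}{4+\tau^2p_{jl}(0)^2}. \tag{20}$$

On the orthogonal complement we set $\sigma_m=0$.

The upper count in property 2 follows from (20). For the lower count, fix at least $N/3$ disjoint nearest-neighbor pairs. Each satisfies $|p_{jl}(0)|\le\nu$ with probability $\asymp\nu$, independently of the others, and then (20) exceeds one. The mean number of these pairs that are missing from $\mathcal E$ is $O(N_*r_0^{2d+1}\nu)=o(N_*)$.

For a near pair,

$$\mathbb E\big[1_{jl\notin\mathcal E}\,\Lambda(p_{jl}(0))\big]\le Cr_0^{-d-1}+Cr_0^{2d+1}\nu .$$

Each site belongs to $O(r_0^d)$ near pairs. By (15) and Cauchy–Schwarz, the near part of $Q^1$ has mean squared Hilbert–Schmidt norm at most

$$CN_*\,r_0^d\,\big(r_0^{-d-1}+r_0^{2d+1}\nu+N^{-c}\big)\ln^2N\prec N_* ,$$

provided $c_2$ is small enough. For the remaining pairs, apply (14) to each matrix entry, including the diagonal ones. Since $2\alpha>d$, they contribute at most $CN_*r_0^{d-2\alpha}\ln^2N\prec N_*$. ∎

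### C. Growth over one window

We use the classical fact [14] that the system

$$dX=X'\,dt,\qquad dX'=-\sigma X\,dB \tag{21}$$

has Lyapunov exponents $\pm\lambda_0\sigma^{2/3}$, with $\lambda_0>0$. All values $\sigma>0$ are related by Brownian scaling.

**Lemma 7.** *For every $A>0$ there is $C_A$ such that, with $t_1=C_AT\ln N$,*

$$\mathbb P(\|M_{0,t_1}\|\ge N^A)\ge1/2 .$$

*Proof.* Put $X=x-\nu\beta y$. Denoting derivatives in rescaled time by primes, (4) becomes

$$X'=Ty,\qquad X''=-Q'X-\nu\beta TKX' .$$

Consider $n$ consecutive intervals of length $\ell=c_0\ln N$. We will choose first $c_0$ and then $n$, both independent of $N$. On one such interval $[t_0,t_0+\ell]$,

$$X'(t)=X'(t_0)-\int_{t_0}^tdQ^0X-(\mathcal PX)(t),$$

$$(\mathcal PX)(t)=\int_{t_0}^td(Q^1+Q^2)\,X+\nu\beta T\int_{t_0}^tKX' .$$

The integrals against $Q^0$ and $Q^1$ are defined pathwise, by integration by parts.

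**The error is small off a few directions.** Regard $\mathcal P$ as an operator from the Sobolev space $H^1$ of the interval to $L^2\oplus\mathbb R^N$, the second component being the endpoint value.

Point evaluation is bounded on $H^1$, and

$$\int_{t_0}^tdQ^1X=Q^1X\Big|_{t_0}^t-\int_{t_0}^tQ^1X'.$$

So the $Q^1$ part of $\mathcal P$ has mean squared Hilbert–Schmidt norm $\prec N_*$. The same holds for the part containing $K$, because $\mathbb E\|K\|_{HS}^2\le CNs^2$ and $\nu^2T^2Ns^2\prec N_*$.

Each term of the $Q^2$ part factors through the scalar function $v_m\cdot X\in L^2$, as a product of two operators of Hilbert–Schmidt norm $O(\ell)$. That part therefore has trace norm $\prec N_*$.

Now discard the large singular values of these operators. We obtain $c_3>0$, independent of $c_0$ and $n$, with the following property. With probability tending to one, there is a space $\mathcal V$ of solutions, of codimension $o(N_*)$, such that

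$$\|\mathcal PX\|\le N^{-c_3}\|X\|_{H^1}\quad\text{on each of the $n$ intervals, for all }X\in\mathcal V. \tag{22}$$

**Comparison with the blocks.** Without $\mathcal P$, the equation splits into $N$ blocks of the form (21). Their propagators $U(t)$ have determinant one. By the Burkholder and Gronwall inequalities,

$$\mathbb E\sup_{t\le\ell}\|U(t)\|^r\le C_re^{C_r\ell}. \tag{23}$$

Choose $r$ large and then $c_0$ small. With probability tending to one, all block propagators between two times of the same interval then have norm at most $N^{c_3/4}$.

The pair $(X,X'+\mathcal PX)$ solves the block system with forcing $(-\mathcal PX,0)$. Put $\xi_k=(X,X')(k\ell)$, and let $U_k$ be the block-diagonal propagator over the $k$th interval. Variation of constants and (22) first give $\|X\|_{H^1}\le C\sqrt\ell N^{c_3/4}|\xi_{k-1}|$ on that interval, and then

$$|\xi_k-U_k\xi_{k-1}|\le N^{-c_3/3}|\xi_{k-1}|\qquad(X\in\mathcal V). \tag{24}$$

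**Creating a gap.** Put $m_*=\lambda_0(\sigma_*/2)^{2/3}$. For blocks with $\sigma\le\sigma_0$, scaling improves (23) to $C(r,\sigma_0)\exp(C_r\sigma_0^{2/3}\ell)$. Take $r\ge4/(c_0m_*)$ and then $\sigma_0<\sigma_*/2$ small. With probability tending to one, all these blocks have norm at most $e^{m_*\ell}$ at all $n$ steps.

Divide $[\sigma_*/2,\sigma_*]$ into a large but fixed number of equal intervals. By Lemma 6, one of them, $[\sigma_1,\sigma_2]$, contains on average at most $c_1N_*/(16(n+1))$ of the $\sigma_m$. Fix rates

$$\lambda_0\sigma_1^{2/3}<m_1<m_2<\lambda_0\sigma_2^{2/3}.$$

We classify the blocks as follows.

- A block is *slow* if $\sigma<\sigma_1$ and its $n$ matrices have norm at most $e^{m_1\ell}$.
- A block is *fast* if $\sigma>\sigma_2$ and it has two families of lines, carried along by its matrices, at angle at least $1/\ell$ at times $0,\ell,\dots,n\ell$. At each step the first line must be expanded by at least $e^{m_2\ell}$, and the second must not be expanded.
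- All other blocks are *bad*.

By Oseledets' theorem and scaling, a block with $\sigma\in[\sigma_0,C]\setminus[\sigma_1,\sigma_2]$ is bad with probability $o(1)$, uniformly in $\sigma$. By Markov's inequality, the following therefore holds with probability at least $1/2$. Estimate (24) is valid, there are at least $(c_1-o(1))N_*$ fast blocks, and there are at most $c_1N_*/(4(n+1))+o(N_*)$ bad blocks.

**Counting dimensions.** Require $X\in\mathcal V$ to be such that $\xi_0,\dots,\xi_n$ vanish on all bad blocks. The total codimension is at most $(c_1/2+o(1))N_*$. Hence some nonzero solution satisfies all these conditions and starts in the span of the expanding lines.

Write $\xi_k=\xi_k^++\xi_k^-$, where $\xi_k^+$ lies along the expanding lines, and $\xi_k^-$ along the other lines and the slow blocks. The corresponding projections have norm $O(\ell)$. If $|\xi^-_{k-1}|\le|\xi^+_{k-1}|$, then (24) gives

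$$|\xi_k^+|\ge(e^{m_2\ell}-1)|\xi^+_{k-1}|,\qquad|\xi_k^-|\le(e^{m_1\ell}+1)|\xi_{k-1}^+| .$$

So $|\xi_k^-|\le|\xi_k^+|$ for all $k$, and $|\xi_n|\ge c\ell^{-1}N^{nc_0m_*}|\xi_0|$. Returning to the variables $(x,y)$ loses at most a factor $CT$. It suffices to take $nc_0m_*\ge A+1$. ∎

### D. Joining the windows

We return to the original time unit. Let $\mathcal X=\{(x,y):\sum x_j=\sum y_j=0\}$. Both $\mathcal X$ and $\mathcal X^\perp$ are invariant under (4), and $M_{0,t}$ is a free shear on $\mathcal X^\perp$.

**Lemma 8.** *There is $C_1$ such that, for $1\le t\le N$ and every random unit vector $\xi\in\mathcal X$ determined by the past of time $0$,*

$$\mathbb E\ln|M_{0,t}\xi|\ge\mathbb E\ln\big\|M_{1,t}|_{\mathcal X}\big\|-C_1\ln N .$$

*Proof.* Let $w\in\mathcal X$ be a top right singular vector of $M_{1,t}|_{\mathcal X}$, chosen measurably. Then

$$|M_{0,t}\xi|\ge\|M_{1,t}|_{\mathcal X}\|\,|\langle w,M_{0,1}\xi\rangle|.$$

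Both logarithms in the lemma have modulus at most $4N$. So it suffices to prove

$$\mathbb P\big(|\langle w,M_{0,1}\xi\rangle|<N^{-C}\big)\le1/N. \tag{25}$$

Fix a small constant $\Delta>0$. For $m=1,\dots,4$, let $\varphi_m$ be the tent function of height one and half-width $\omega=N^{-4}$ centered at $m\Delta$. For $h=(h_1,\dots,h_4)\in\mathbb R^{4N}$, let $\Psi(h)$ be the value of $\langle w,M_{0,1}\xi\rangle$ on the angle path $\theta+\sum h_m\varphi_m$. This shift changes neither $w$ nor $\xi$. All partial derivatives of $\Psi$ of order at most seven are bounded by $C$.

**One derivative is not too small.** Let $(x,y)(t')=M_{0,t'}\xi$. Since $\dot x=y+O(|x|)$ and $\dot y=O(|x|)$, we have $|x(m\Delta)|\ge c$ for $m=1$ or $m=2$.

Similarly, write $M_{t',1}^{\,t}w=(w_x,w_y)$ and $\tilde w=\nu\beta w_x+w_y$. Then $\dot{\tilde w}=-w_x+\nu\beta K\tilde w$ and $\dot w_x=K\tilde w$. Hence $|\tilde w(m'\Delta)|\ge c$ for $m'=3$ or $m'=4$.

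Both vectors have zero sum. So there are sites $j,l\ne0$ with

$$|\mathbf e_{0j}\cdot x(m\Delta)|\ge cN^{-1/2},\qquad|\mathbf e_{0l}\cdot\tilde w(m'\Delta)|\ge cN^{-1/2}.$$

Except with probability $N^{-2}$, every angle varies by at most $1/10$ on the support of each tent. Differentiate the propagator across the $m$th tent at $h=0$, once in $h_{m,0}$ and either once or twice in $h_{m,j}$. By the Dyson series, the result is, up to $O(\omega^2)$, the map

$$(x,y)\mapsto\varkappa\,(\mathbf e_{0j}\cdot x)\,(\nu\beta\,\mathbf e_{0j},\mathbf e_{0j}).$$

Here $\varkappa$ equals $-J_{0j}\int\varphi_m^2\cos\theta_{0j}$ or $-J_{0j}\int\varphi_m^3\sin\theta_{0j}$, respectively. Since $J_{0j}\ge c/N$, one of the two choices gives $|\varkappa|\ge c\omega/N$. Do the same at the tent $m'$, with the site $l$.

Between the two tents, the vector $(\nu\beta\mathbf e_{0j},\mathbf e_{0j})$ acquires the $x$-component $(m'-m)\Delta\,\mathbf e_{0j}+O(\nu+\Delta^2)$. Its scalar product with $\mathbf e_{0l}$ is at least $\Delta/2$. Thus some derivative of $\Psi$ at $0$, of order at most six, has modulus at least

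$$c\omega^2N^{-3}-C\omega^3\ge N^{-12}.$$

**Small values are unlikely.** Take $h=rY$, where $Y$ is an independent standard Gaussian vector and $r=N^{-C'}$. Let $P$ be the Taylor polynomial of $\Psi$ of degree six. Expanding in Hermite polynomials gives $\|P(rY)\|_{L^2}\ge N^{-C}r^6$. The Taylor remainder is at most $N^Cr^7$, except with probability $e^{-N}$. Here $C$ does not depend on $C'$.

The Carbery–Wright inequality [15] states that a polynomial $P$ of degree at most six in Gaussian variables satisfies $\mathbb P(|P|\le\varepsilon\|P\|_{L^2})\le C\varepsilon^{1/6}$, in any dimension. For $C'$ large, it follows that $\mathbb P(|\Psi(rY)|<r^7)\le3N^{-2}$.

Finally, given the past, the angle path solves

$$d\theta=\Big(p(0)+\int_0^{t'}F+\nu\beta F\Big)dt'+\sqrt{2\nu}\,dW .$$

The shifted path solves the same equation with an additional adapted drift, bounded by $C|h|/\omega$. By Girsanov's theorem and Pinsker's inequality, the two laws on $[0,t]$ differ by at most $C|h|\omega^{-1}\sqrt{N/\nu}$ in total variation. For $C'$ large, the mean of this bound is below $N^{-2}$. This proves (25). ∎

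*Proof of Theorem 2.* Apply Lemma 7 with $A=2C_1+4$. The norm on $\mathcal X^\perp$ is at most $1+t_1$, so the growth takes place in $\mathcal X$.

The determinant of $M_{0,t_1}|_{\mathcal X}$ is $\exp(-\nu\beta\int_0^{t_1}{\rm tr}K)$. Hence the negative part of $\ln\|M_{0,t_1}|_{\mathcal X}\|$ has mean at most $C\nu st_1\le1$. Therefore

$$\mathbb E\ln\|M_{0,t_1}|_{\mathcal X}\|\ge(C_1+2)\ln N-1 .$$

Fix a unit vector $\xi\in\mathcal X$ and apply Lemma 8 on consecutive intervals of length $1+t_1$. By stationarity, $\mathbb E\ln|M_{0,k(1+t_1)}\xi|\ge k\ln N$ for every $k$. Letting $k\to\infty$,

$$\mathbb E\lambda_{max}\ge\frac{\ln N}{1+t_1}\ge\frac cT .\qquad∎$$

## V. Concluding remarks

Theorem 1 establishes the suppression of chaos observed in [1–3]. It applies to the Hamiltonian dynamics, for every $\alpha<d$ and throughout the disordered phase, with no assumption of ergodicity or decay of correlations.

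The bound in Theorem 2(ii) reads $\mathbb E\lambda_{max}\ge c\,\epsilon^{2/3}\tau^{1/3}$. This has the form found in [5], where $\tau$ was taken to be a thermal time independent of $N$. For a resonant pair, $\tau$ is instead the memory time of the phases. The theorem follows it almost up to the pair's own pendulum time $\epsilon^{-1/2}$. At that point the rate becomes $\epsilon^{1/2}$, and Theorem 1 shows that a further reduction of the noise cannot raise it by a power of $N$.

Two questions remain open. We have no lower bound at $\nu=0$, so the failure of $\kappa_{\rm RM}$ is proved only for the weakly noisy dynamics. Also, we have not shown that $\kappa$ is optimal for $1/3<a\le1/2$.

We conjecture that (2) is the exact exponent of the Hamiltonian system for all $a<1$. The rough empirical fit $(1-a^2)/(3+a^2/2)$ of [3] is suggestive in this respect, although those simulations are subject to finite-size effects [4]:

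| $a$ | Fit of [3] | $\kappa$ | $\kappa_{\rm RM}$ |
|---|---|---|---|
| $0.6$ | $0.20$ | $0.20$ | $0.27$ |
| $0.8$ | $0.11$ | $0.10$ | $0.13$ |
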